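\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\tE}{\tilde E}
\newcommand{\tP}{\tilde P}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{On the convergence of a Minimax Filter for uniformly mixing hidden Markov models, beyond small tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimax estimation, under cumulative squared error, of a bounded function of the state of a uniformly mixing hidden Markov model. Each model increment may be perturbed within a tolerance on its expected relative entropy. For every positive tolerance below the level at which the minimax error saturates, we prove that the game has a stationary saddle point. Its filter is recursive, is the geometric limit of the finite horizon optimal risk sensitive filters, and forgets its initial condition exponentially fast in mean square under the least favorable model. An example shows that forgetting can fail under the nominal model. Nevertheless, a sliding window version is minimax up to an error that is exponentially small in the window length.
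\end{abstract}

\section{Introduction}

A filter is designed on a nominal model and then used on data that the model describes only approximately. Minimax filtering protects against the mismatch by optimizing the worst performance over a neighborhood of the model \cite{KP}. Levy and Nikoukhah \cite{LN} proposed a neighborhood with a separate relative entropy tolerance for each time increment, so that nature cannot spend its whole budget at one instant. For Gauss-Markov models and myopic players, they obtained a risk sensitive filter with a time varying parameter.

To run such a filter for a long time, one needs to know that it approaches a steady state which does not depend on the initialization. Zorzi and Levy \cite{ZL} addressed this question with an $N$-block contraction analysis, building on \cite{Bou,LZ}. The analysis was carried over to other divergences in \cite{Z17}, and the limit of the least favorable model was studied in \cite{ZL18}. These results on robust filters have two restrictions: the model is linear and Gaussian, and the tolerance is small.

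Less is known for nonlinear models. In \cite{YZ} the game is treated through a sigma point approximation. Recursive risk sensitive filters for hidden Markov models appear in \cite{DM,BJP}, and their dependence on the initial condition is studied for finite models in \cite{BMD} and for linear models with non-Gaussian priors in \cite{DC}. The average cost equation of partially observed risk sensitive control is studied in \cite{DS,CH}. For the Bayes filter of a mixing model, forgetting follows from a contraction in the Hilbert metric \cite{AZ}. That argument does not transfer to a robust filter, which feeds its own estimates back into its state. Two differently initialized copies then apply different mappings, and only a small tolerance makes the difference negligible.

In this paper we develop a convergence theory for nonlinear models that needs no smallness condition. The nominal model is uniformly mixing, on a general state space, and the quantity to be estimated is bounded. We prove the following.
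\begin{enumerate}
\item The optimal risk sensitive filter forgets its initial condition exponentially fast, in mean square under its least favorable model. This holds for every bounded sequence of positive risk sensitivity parameters, at an explicit rate (Theorem \ref{th:forget}).
\item For every constant parameter, the dynamic programming iteration converges geometrically to a limit that is unique up to scale, and the least favorable model reaches a steady state (Theorem \ref{th:limit}).
\item For every positive tolerance at which the minimax error has not saturated, one of these limits is a saddle point of the infinite horizon game. On every finite horizon, its filter is minimax up to one additive constant (Theorem \ref{th:saddle}).
\item For the same tolerances, a sliding window filter is minimax up to an error that is exponentially small in the window length (Theorem \ref{th:window}).
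\end{enumerate}
To our knowledge, these conclusions were not available for nonlinear models at large tolerance. The key step is a dissipation inequality, Lemma \ref{lem:step}. It shows that optimality bounds the total energy of the feedback term, however large the feedback gain is.

Our game differs from that of \cite{LN}. The players consider the cumulative error, and the tolerance bounds the mean relative entropy of each increment, without conditioning on past observations. Gauss-Markov models fall outside our assumptions, so we make no claim about the Riccati iteration of \cite{ZL}. Two examples explain the form of the results. The myopic filter of a positive five-state chain can have two steady states. Moreover, forgetting can fail almost surely under the nominal model, so it cannot be obtained from a contraction along every observation sequence.

Several ingredients are borrowed. Dynamic programming on an information state is from \cite{JBE}. The description of an optimal estimate as a mean under a tilted law appears in \cite{LN04,Mer}, and relative entropy was used for Bayes filter stability in \cite{COC}. We pass from square summability to exponential decay as in \cite{Dat}, and from forgetting to ergodicity as in \cite{HM,BKS}. For finite windows in risk neutral problems, see \cite{KY}.

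Section \ref{sec:game} states the game. Section \ref{sec:hilbert} recalls the Hilbert metric, and Section \ref{sec:map} constructs the filter. Section \ref{sec:conv} contains the convergence results and Section \ref{sec:ex} the examples. Proofs are in the Appendix.

We write $\sigma(h)=\int h\,d\sigma$, and $h\sigma$ for the measure with density $h$ with respect to $\sigma$. We set $\osc h=\sup h-\inf h$ and $|\mu-\mu'|=\sup_A|\mu(A)-\mu'(A)|$, and $D$ denotes relative entropy. For probability measures and bounded $h$, we use the inequalities of Hoeffding, Donsker-Varadhan, Pinsker and Bretagnolle-Huber:
\begin{gather}
\log\mu(e^h)\le\mu(h)+\tfrac18(\osc h)^2,\qquad \mu'(h)\le D(\mu'\|\mu)+\log\mu(e^h),\label{eq:std1}\\
|\mu-\mu'|\le\min\Big\{\sqrt{D(\mu\|\mu')/2},\;1-\tfrac12e^{-D(\mu\|\mu')}\Big\}.\label{eq:std2}
\end{gather}

\section{Minimax filtering for hidden Markov models}\label{sec:game}

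Let $\mathsf X$ and $\mathsf Y$ be standard Borel spaces with sigma-finite measures $\nu$ and $dy$. Let $\cC\subset L^1(\nu)$ be the cone of nonzero finite measures on $\mathsf X$ that are absolutely continuous with respect to $\nu$, and let $\cP$ be the set of probability measures in $\cC$.

In the nominal model, the law of $(x_t,y_t)$, $t\ge1$, given the past depends only on $x_{t-1}=x$. It is
\[
\phi(dx',dy|x)=M_y(x,dx')\,dy,
\]
where $M$ is a jointly measurable nonnegative kernel. Nominal expectations are written $E_x$ or $E_\sigma$, according to the initial condition. We wish to estimate $f(x_t)\in\mathbb R^n$, and we assume throughout:
\begin{itemize}
\item[A1)] For each $y$, the function $M_y(\cdot,\mathsf X)$ is positive and bounded, and $\sigma\mapsto\sigma M_y$ maps $\cC$ into itself.
\item[A2)] There are $N\ge1$ and $\kappa\ge1$ such that, for all $x,\bar x$ and $y_1,\ldots,y_N$,
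\[
M_{y_1}\cdots M_{y_N}(x,\cdot)\le\kappa\,M_{y_1}\cdots M_{y_N}(\bar x,\cdot).
\]
\item[A3)] The function $f$ is measurable, and the closed convex hull $G$ of its range has diameter $\delta\in(0,\infty)$.
\end{itemize}
The uniform mixing condition A2 takes the place of reachability and observability. Conditions A1 and A2 hold with $N=1$ if the state transition density satisfies $p(\cdot|x)\le\kappa p(\cdot|\bar x)$ and the likelihood of each observation is a positive bounded function of the current state. An example is arbitrary nonlinear dynamics on a torus with wrapped Gaussian noise, observed through a nonlinear sensor in Gaussian noise. They also hold for every finite model with a primitive transition matrix and positive emission probabilities.

An estimator $g$ is a sequence of measurable functions $g_t(y_{1:t-1})$. We take its values in $G$, since projecting onto $G$ cannot increase the error. Put
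\[
\ell_a(x)=\|f(x)-a\|^2,\qquad e_t=\ell_{g_t}(x_t).
\]
This is the one step prediction form, as in \cite{LN,ZL}. If the kernels have densities, estimation from $y_{1:t}$ is included as well: use the state $(x_{t-1},x_t)$ and replace $N$ by $N+1$.

An actual model is any law $Q$ of $x_0,(x_t,y_t)_{t\ge1}$. It need not be Markov, and the law of $x_0$ is free. Its increment $\tilde\phi_t$ is the conditional law of $(x_t,y_t)$ given all earlier variables. The ball with tolerance $c$ is
\[
\cB_c=\big\{Q:\ E_Q\,D\big(\tilde\phi_t\,\|\,\phi(\cdot|x_{t-1})\big)\le c\ \text{ for every }t\ge1\big\}.
\]
The divergence of an increment is measured as in \cite[Eq.~(3.10)]{LN}. Define
\[
J_T(Q,g)=\sum_{t=1}^TE_Q\,e_t,\qquad
v_T(c)=\inf_g\sup_{Q\in\cB_c}J_T(Q,g),\qquad
v(c)=\inf_g\sup_{Q\in\cB_c}\limsup_{T\to\infty}\frac{J_T(Q,g)}T .
\]
Because the loss is bounded, $v$ may stop increasing. We call $c>0$ \emph{active} if $v(c)<\sup_{c'}v(c')$.

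\section{Hilbert metric and the $N$-block mapping}\label{sec:hilbert}

The Hilbert projective metric on $\cC$ is
\[
d(\sigma,\sigma')=\min\{\osc h:\ \sigma'=e^h\sigma\},
\]
with $d=\infty$ if no bounded $h$ exists. Multiplying either argument by a positive constant does not change it. We use the following theorem of Birkhoff \cite{Bir}.

\begin{lemma}\label{lem:birk}
Suppose that a nonnegative kernel $\Gamma$ maps $\cC$ into a subset of $\cC$ of diameter at most $\Delta\le\infty$. If $d(\sigma,\sigma')<\infty$, then $d(\sigma\Gamma,\sigma'\Gamma)\le\tanh(\Delta/4)\,d(\sigma,\sigma')$.
\end{lemma}

Fix an arbitrary $\theta>0$ and risk sensitivity parameters $0<\theta_t\le\theta$. The information state of an estimator obeys
\begin{equation}\label{eq:rec}
\sigma_t=e^{\theta_t\ell_{g_t}}\,(\sigma_{t-1}M_{y_t}).
\end{equation}
If $\sigma_0=\sigma\in\cP$, then for every $w\ge0$,
\begin{equation}\label{eq:meaning}
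E_\sigma\Big[e^{\sum_{s\le t}\theta_se_s}\,w(x_t,y_{1:t})\Big]=\int\sigma_t\big(w(\cdot,y_{1:t})\big)\,dy_{1:t}.
\end{equation}
We will use the constants
\[
L=\log\kappa+N\theta\delta^2,\qquad
\tau=\tanh\frac{L-\theta\delta^2}{2},\qquad
K=\frac{N^2}{(1-\tau)^2}\Big(1+\frac{\theta\delta^2}{2}\Big),\qquad
\rho=\sqrt{1-1/K}.
\]

\begin{lemma}\label{lem:block}
The following facts hold.
\begin{enumerate}
\item For every estimator and horizon, $H(x)=E_x\exp\sum_{t\le T}\theta_te_t$ satisfies $H(x)\le e^LH(\bar x)$ for all $x,\bar x$.
\item Run (\ref{eq:rec}) from $\sigma,\sigma'\in\cP$ with the same observations and possibly different estimates. Then $\sigma_N\le e^L\sigma_N'$, and $d(\sigma_t,\sigma'_t)\le2L$ for $t\ge N$.
\item With observations and estimates held fixed, any $N$ consecutive steps of (\ref{eq:rec}) contract $d$ by the factor $\tau<1$.
\end{enumerate}
\end{lemma}

The last fact does not imply forgetting, because the estimates depend on the initial condition. The next section controls this dependence.

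\section{Risk sensitive mapping and least favorable model}\label{sec:map}

Call $Z:\cC\to(0,\infty)$ \emph{regular} if $Z(\sigma)=\sigma(u_\sigma)$ for a function $u$ with the following properties. The function $\log u_\sigma(x)$ is bounded, jointly measurable, and unchanged when $\sigma$ is multiplied by a positive constant. Moreover, with $\mu_\sigma=u_\sigma\sigma/Z(\sigma)$,
\begin{align}
Z(\sigma')&\le\sigma'(u_\sigma)&&\text{for all }\sigma,\sigma'\in\cC,\label{eq:R1}\\
Z(e^h\sigma)&\ge Z(\sigma)\,e^{\mu_\sigma(h)}&&\text{for all }\sigma\in\cC\text{ and bounded }h.\label{eq:R2}
\end{align}
Thus $Z$ is concave in $\sigma$, while $\log Z$ is convex in $\log\sigma$. The total mass $Z^0(\sigma)=\sigma(\mathsf X)$ is regular, with $u=1$. A regular function is homogeneous of degree one. By (\ref{eq:R1}), it is monotone and Lipschitz in $L^1$.

For $\sigma'=e^h\sigma$ with $h$ bounded, put $B(\sigma,\sigma')=\log Z(\sigma')-\log Z(\sigma)-\mu_\sigma(h)$. By (\ref{eq:R1}), (\ref{eq:R2}) and Hoeffding's inequality,
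\begin{equation}\label{eq:B}
0\le B(\sigma,\sigma')\le\tfrac18\,d(\sigma,\sigma')^2 .
\end{equation}

\begin{lemma}\label{lem:lip}
If $Z$ and $\bar Z$ are regular and $|\log(\bar Z/Z)|\le\epsilon$ on $\cC$, then $|\mu_\sigma-\bar\mu_{\sigma'}|^2\le\epsilon+d(\sigma,\sigma')^2/16$. In particular, $Z$ determines $u_\sigma$ up to a $\sigma$-null set.
\end{lemma}

The dynamic programming mapping is
\begin{equation}\label{eq:bell}
\cR_\theta Z(\sigma)=\min_{a\in G}\Psi(\sigma,a),\qquad \Psi(\sigma,a)=\int Z\big(e^{\theta\ell_a}(\sigma M_y)\big)\,dy .
\end{equation}
It is monotone in $Z$ and commutes with multiplication by positive constants.

\begin{lemma}\label{lem:step}
Let $Z$ be regular and $Z^-=\cR_\theta Z$. The minimizer $\hat g(\sigma)$ in (\ref{eq:bell}) is unique and continuous in $\sigma$. Set
\[
\sigma_y=e^{\theta\ell_{\hat g(\sigma)}}(\sigma M_y),\qquad q_\sigma(y)=Z(\sigma_y)/Z^-(\sigma).
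\]
\begin{enumerate}
\item We have $\hat g(\sigma)=\int q_\sigma(y)\mu_{\sigma_y}(f)\,dy$, and $\Psi(\sigma,a)\ge Z^-(\sigma)e^{\theta\|a-\hat g(\sigma)\|^2}$ for $a\in G$.
\item The function $Z^-$ is regular, with $u^-_\sigma(x)=\iint e^{\theta\ell_{\hat g(\sigma)}(x')}u_{\sigma_y}(x')M_y(x,dx')\,dy$.
\item If $d(\sigma,\sigma')<\infty$, and $B^-$ is the function $B$ associated with $Z^-$, then
\begin{equation}\label{eq:diss}
\theta\|\hat g(\sigma)-\hat g(\sigma')\|^2+D(q_\sigma\|q_{\sigma'})+\int q_\sigma(y)B(\sigma_y,\sigma'_y)\,dy\le B^-(\sigma,\sigma').
\end{equation}
\end{enumerate}
\end{lemma}

A \emph{backward sequence} consists of a regular $Z_T$ and the functions $Z_{t-1}=\cR_{\theta_t}Z_t$, $t=T,\ldots,1$. Let $\hat g_t$ be the minimizer at step $t$. The associated \emph{filter} is (\ref{eq:rec}) with
\begin{equation}\label{eq:filter}
g_t=\hat g_t(\sigma_{t-1}).
\end{equation}
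By induction, the information state of every estimator satisfies
\begin{equation}\label{eq:verif}
Z_0(\sigma_0)\le\int Z_T(\sigma_T)\,dy_{1:T},
\end{equation}
with equality for (\ref{eq:filter}). When $Z_T=Z^0$, the filter therefore minimizes $E_\sigma\exp\sum_{t\le T}\theta_te_t$.

Let $u_{t,\sigma}$ and $\mu_{t,\sigma}$ belong to $Z_t$. The \emph{least favorable model} $\tP_\sigma$ runs the filter from $\sigma_0=\sigma$, draws $x_0$ from $\mu_{0,\sigma}$, and has increments given by
\begin{equation}\label{eq:LF}
\frac{d\tilde\phi_t}{d\phi}(x_t,y_t)=\frac{e^{\theta_te_t}\,u_{t,\sigma_t}(x_t)}{u_{t-1,\sigma_{t-1}}(x_{t-1})}.
\end{equation}
These are probability kernels by Lemma \ref{lem:step}. The product of the ratios (\ref{eq:LF}) telescopes. Hence, by (\ref{eq:meaning}), $y_{1:t}$ has density $Z_t(\sigma_t)/Z_0(\sigma)$ under $\tP_\sigma$, and $x_t$ given $y_{1:t}$ has law $\mu_{t,\sigma_t}$. It follows that $y_t$ given $y_{1:t-1}$ has density $q_{t,\sigma_{t-1}}$, that $\sigma_t$ is a Markov chain, and that
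\begin{equation}\label{eq:mean}
g_t=\tE_\sigma[f(x_t)\,|\,y_{1:t-1}].
\end{equation}

\section{Convergence of the minimax filter}\label{sec:conv}

Summing (\ref{eq:diss}) over time bounds the energy of the difference between the estimates of two copies of the filter. That difference is the input of a recursion which is stable by Lemma \ref{lem:block}. Together, these facts give the first result.

\begin{theorem}\label{th:forget}
Take any backward sequence with $0<\theta_t\le\theta$. Run its filter from $\sigma$ and from $\sigma'$ on the same observations, and put $d_t=d(\sigma_t,\sigma'_t)$. If $d_0<\infty$, then
\begin{gather}
D(\tP^Y_\sigma\|\tP^Y_{\sigma'})+\sum_{t=1}^T\theta_t\,\tE_\sigma\|g_t-g'_t\|^2\le d_0^2/8,\label{eq:energy}\\
\tE_\sigma\,d_t^2\le K\rho^{2t}d_0^2,\qquad 0\le t\le T,\label{eq:decay}
\end{gather}
where $\tP^Y$ denotes the law of $y_{1:T}$. For arbitrary $\sigma,\sigma'\in\cC$ and $N\le t\le T$, we have $\tE_\sigma d_t^2\le4L^2K\rho^{2(t-N)}$.
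\end{theorem}

The estimates merge at the same rate, since $\theta_t\|g_t-g'_t\|^2\le d_{t-1}^2/8$ by (\ref{eq:B}) and (\ref{eq:diss}). For $N=1$ we have $K=(\kappa+1)^2(2+\theta\delta^2)/8$. Thus the bound on the time constant grows only linearly with $\theta$.

Next we compare the laws of the information state. Functions on $\cP$ are extended to $\cC$ by normalizing the argument, and $\Lip\psi$ is the Lipschitz constant of $\psi$ for $d$.

\begin{proposition}\label{pr:erg}
There are $C_0$ and $\lambda<1$, depending only on $N$, $\kappa$ and $\theta\delta^2$, with the following property. For every backward sequence with $0<\theta_t\le\theta$, every bounded measurable $\psi$ on $\cP$, and $t\le T$,
\[
\osc_\sigma\,\tE_\sigma\psi(\sigma_t)\le C_0\lambda^t(\osc\psi+\Lip\psi).
\]
\end{proposition}

From now on the parameter is constant.

\begin{theorem}\label{th:limit}
Let $\theta>0$ be arbitrary.
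\begin{enumerate}
\item There are a unique number $\Lambda=\Lambda(\theta)$ and a regular $Z$, unique up to a positive factor, such that $\cR_\theta Z=e^\Lambda Z$.
\item For every regular $\bar Z$ there are $b,C>0$ such that, uniformly on $\cC$,
\[
\Big|\log\frac{\cR_\theta^k\bar Z}{b\,e^{k\Lambda}Z}\Big|\le C\lambda^k,\qquad \theta\|\hat g^{k}-\hat g\|^2\le C\lambda^k .
\]
Here $\hat g^k$ and $\hat g$ are the minimizers in (\ref{eq:bell}) for $\cR_\theta^k\bar Z$ and for $Z$.
\item Under the least favorable model of $Z_t=e^{-t\Lambda}Z$, the normalized information state has a unique invariant law $m$. For $\psi$ as in Proposition \ref{pr:erg} and every $\sigma$,
\[
|\tE_\sigma\psi(\sigma_t)-m(\psi)|\le C_0\lambda^t(\osc\psi+\Lip\psi).
\]
\end{enumerate}
\end{theorem}

We call the time invariant filter $g_t=\hat g(\sigma_{t-1})$ the \emph{steady state filter}. Let $Q_\theta=\int\tP_\sigma\,m(d\sigma)$. In this stationary model, nature draws $\sigma_0$ from $m$ and does not reveal it. Let $g_t^*$ be the output of the filter started from that $\sigma_0$, and let $\bar e(\theta)$ be its mean square error, which does not depend on $t$.

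Take the expected logarithm of (\ref{eq:LF}). The terms in $u$ cancel by stationarity, up to the factor $e^{-\Lambda}$. So each increment has mean relative entropy
\[
\gamma(\theta)=\theta\bar e(\theta)-\Lambda(\theta)\ge0
\]
when $\sigma_0$ is included in the conditioning. By convexity, hiding $\sigma_0$ cannot increase this value. Therefore $Q_\theta\in\cB_{\gamma(\theta)}$.

\begin{proposition}\label{pr:gamma}
The function $\Lambda$ is convex and continuously differentiable on $(0,\infty)$, with $\Lambda'=\bar e$. The function $\gamma$ is continuous and nondecreasing, and $\gamma(0+)=0$.
\end{proposition}

Put $c_\infty=\sup_\theta\gamma(\theta)\in[0,\infty]$. The equation $\gamma(\theta)=c$ has a solution for every $0<c<c_\infty$. It is the counterpart of the equation that selects the risk sensitivity parameter in \cite{LN,ZL}.

\begin{theorem}\label{th:saddle}
A tolerance $c>0$ is active if and only if $c<c_\infty$. In that case let $\gamma(\theta)=c$, and let $g$ be the steady state filter started from any $\sigma\in\cP$. Then $v(c)=\bar e(\theta)$, and for every $Q\in\cB_c$, every estimator $g'$ and every $T$,
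\begin{equation}\label{eq:saddle}
J_T(Q,g)-2L/\theta\;\le\;T\,v(c)\;\le\;J_T(Q_\theta,g').
\end{equation}
Hence $(Q_\theta,g)$ is a saddle point of the infinite horizon game, and $0\le v_T(c)-Tv(c)\le2L/\theta$. Moreover, if $g'$ is within $\epsilon$ of minimax on the horizon $T$, then in the stationary model
\begin{equation}\label{eq:turnpike}
\sum_{t=1}^TE\|g'_t-g^*_t\|^2\le2L/\theta+\epsilon .
\end{equation}
If $N=1$ and $c>0$ is not active, then a constant estimator attains $v(c)$.
\end{theorem}

By (\ref{eq:turnpike}), the exact finite horizon minimax estimators also stay close to the steady state filter, with a total deviation bounded independently of $T$.

The forgetting in Theorem \ref{th:forget} takes place under the least favorable model. Forgetting under every model can be enforced at an exponentially small price. Fix $\sigma^\circ\in\cP$. Let $g_t^{(j)}$ be the estimate obtained by starting the steady state filter from $\sigma^\circ$ and feeding it only $y_{t-j},\ldots,y_{t-1}$. Define
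\[
g_t^{[k]}=\frac1k\sum_{j=k}^{2k-1}g_t^{(j)},\qquad t\ge2k,
\]
with arbitrary values in $G$ for $t<2k$. This is a fixed function of the last $2k-1$ observations.

\begin{theorem}\label{th:window}
Let $c$ be active, $\gamma(\theta)=c$ and $k\ge N$. Then
\[
\limsup_{T\to\infty}\ \sup_{Q\in\cB_c}\frac{J_T(Q,g^{[k]})}{T}\le v(c)+\frac{2Le^{2L}\sqrt K}{\theta k}\,\rho^{k-N}.
\]
\end{theorem}

\section{Two Examples}\label{sec:ex}

\subsection{The myopic filter can have two steady states}

Consider a chain with transition matrix $P$ and no observations. The myopic game of \cite{LN}, in the form used in \cite{Z17}, gives the recursion
\begin{equation}\label{eq:myopic}
\mu_t=\arg\max\{\mathrm{Var}_\mu f:\ D(\mu\|\mu_{t-1}P)\le c\},\qquad g_t=\mu_t(f).
\end{equation}
Take the states $0,\ldots,4$, with $f=(0,1,-1,-1,1)$, $\eta=10^{-5}$, $e^{\theta/2}=32$ and
\[
\mu^+=(\tfrac14,\tfrac12-\eta,\tfrac18,\tfrac18,\eta),\qquad \mu^-=(\tfrac14,\tfrac18,\tfrac12-\eta,\eta,\tfrac18).
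\]
Then $\mu^\pm(f)=\pm\frac14$. Define probability vectors $\pi^\pm\propto e^{-\theta(f\mp1/4)^2}\mu^\pm$. Each gives mass at most $3/32$ to the nonzero states. With $R=1/(8\eta)=12500$, the ratios $\pi^+(j)/\pi^-(j)$ for $j\ne0$ are $4096(1-2\eta)$, $R/1024$ and their reciprocals. All of them lie in $(1/R,R)$. So, for small $\zeta>0$, the equations
\[
\tfrac18A_j+\eta A'_j+(\tfrac78-\eta)\zeta=\pi^+(j),\qquad \eta A_j+\tfrac18A'_j+(\tfrac78-\eta)\zeta=\pi^-(j)
\]
have positive solutions, and $\sum_jA_j$ and $\sum_jA'_j$ are at most $3/4$.

For $j\ne0$, set $P(3,j)=A_j$, $P(4,j)=A'_j$, and $P(i,j)=\zeta$ for $i\le2$. Put the remaining mass of each row in column $0$. Then $P$ is strictly positive and $\mu^\pm P=\pi^\pm$. Let $c=D(\mu^+\|\pi^+)=D(\mu^-\|\pi^-)$. Every $\mu$ with $D(\mu\|\pi^+)\le c$ satisfies
\[
\theta\,\mathrm{Var}_\mu f\le\theta\mu(\ell_{1/4})=\theta\,\mathrm{Var}_{\mu^+}f+D(\mu\|\pi^+)-c-D(\mu\|\mu^+)\le\theta\,\mathrm{Var}_{\mu^+}f,
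\]
with equality only at $\mu^+$. The same argument applies to $\mu^-$. Thus both vectors are fixed points of (\ref{eq:myopic}), and their estimates differ.

\subsection{Forgetting can fail under the nominal model}

Let $x_t=(\varepsilon_t,z_t)$, where $\varepsilon_t=\pm1$ is a symmetric Markov chain with one step correlation $\beta\in(0,1)$. The variables $z_t$ are i.i.d.\ and independent of this chain, with $p(2)=1/4$ and $p(-1)=3/4$. Let $y_t=z_t$, $f=\varepsilon z$ and $\theta=1$. Assumptions A1--A3 hold with $N=1$.

The function $Z$ of Theorem \ref{th:limit} depends only on the $\varepsilon$-marginal of its argument. Let $V(h)$ be $\log Z$ at the marginal $e^{h\varepsilon}$, and scale $Z$ so that $V(0)=0$. By symmetry and (\ref{eq:B}), $V$ is even, convex and differentiable, with $V'(h)=\mu_\sigma(\varepsilon)$ and $0\le V(h)\le h^2/2$.

Put $b(h)=\operatorname{artanh}(\beta\tanh h)$. Let $\bar p(z)\propto p(z)e^{z^2}$ have mean $m_1$ and second moment $m_2$. Then $m_1>0$, whereas the nominal mean of $z$ is negative. The filter is $h_t=b(h_{t-1})-2z_tg_t$, and
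\begin{equation}\label{eq:exV}
V(h)=\tfrac12\log(\cosh^2h-\beta^2\sinh^2h)+\min_a\Big[a^2+\log\sum_z\bar p(z)e^{V(b(h)-2za)}\Big].
\end{equation}

We first linearize the filter at $h=0$. Comparison with $a=0$ shows that the minimizer is $O(h)$. Let $\underline H\le\overline H\le1$ be the lower and upper limits of $2V(h)/h^2$ at zero. Then (\ref{eq:exV}) gives $\underline H\ge r(\underline H)$ and $\overline H\le r(\overline H)$, where
\[
r(H)=1-\beta^2+\beta^2\min_\alpha\big[2\alpha^2+H(1-4m_1\alpha+4m_2\alpha^2)\big].
\]
Since $r$ is concave and $r(0)>0$, both limits equal the unique positive fixed point $H$ of $r$. It satisfies
\[
(1-\beta^2)(1-H)=\frac{2\beta^2m_1^2H^2}{1+2m_2H}.
\]
The quadratic in $r$ is strictly convex, so the estimate is $\alpha\beta h+o(h)$, with $\alpha=m_1H/(1+2m_2H)$. As $\beta\to1$ we have $H\to0$ and $1-\beta=O(H^2)$. For $\beta$ close to one, the nominal Lyapunov exponent at $h=0$ is therefore
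\[
\chi=\log\beta+\tfrac14\log(1-4\alpha)+\tfrac34\log(1+2\alpha)=\tfrac12m_1H+O(H^2)>0 .
\]

Next, the filter cannot reach zero from $h>0$. With $b=b(h)>0$, Lemma \ref{lem:step} gives
\[
g=2q(2)V'(b-4g)-q(-1)V'(b+2g).
\]
If $b-4g\le0$, the left side is positive and the right side is not. If $b+2g\le0$, the left side is negative and the right side is not. Hence $h_0>0$ implies $h_t>0$ for all $t$.

On the event $h_t\to0$, the law of large numbers would give $t^{-1}\log h_t\to\chi>0$ under the nominal model, which is impossible. This event thus has probability zero. Since $h_t\le\beta h_{t-1}+4|g_t|$, almost surely $g_t\not\to0$. The filter started from $h_0=0$ has $g_t=0$ for all $t$, so the two copies do not merge.

Finally, for every $\theta$ the invariant law is concentrated at $h=0$. Thus $\gamma(\theta)=D(\bar p_\theta\|p)$ with $\bar p_\theta\propto pe^{\theta z^2}$, which is strictly increasing. The filter above is therefore minimax for the active tolerance $c=\gamma(1)$.

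\section{Conclusion}

For uniformly mixing hidden Markov models with a bounded target, the cumulative filtering game has a stationary saddle point at every active tolerance. Its filter is a geometric limit of finite horizon risk sensitive filters, forgets exponentially under the least favorable model, and has exponentially accurate sliding window approximations. The examples show that myopic optimization can destroy the uniqueness of the limit, and that forgetting need not hold under the nominal model. Unbounded targets, and tolerances imposed conditionally on the observations, are not covered here.

\appendix

\subsection{Proof of Lemma \ref{lem:block}}

If $T\le N$, then $1\le H\le e^L$. Otherwise, $H(x)=E_x[e^{\sum_{t\le N}\theta_te_t}w(x_N,y_{1:N})]$ for some $w\ge0$ that does not depend on $x$. The exponential lies in $[1,e^{N\theta\delta^2}]$, and $E_xw\le\kappa E_{\bar x}w$ by A2. This proves 1).

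In the same way,
\[
\sigma_N\le e^{N\theta\delta^2}\sigma M_{y_1}\cdots M_{y_N}\le e^L\sigma'M_{y_1}\cdots M_{y_N}\le e^L\sigma'_N .
\]
Applying this from time $t-N$, in both directions, proves 2).

The last multiplication by $e^{\theta_N\ell_{g_N}}$ is an isometry for $d$. Without it, the same comparison bounds the diameter of the image by $2(L-\theta\delta^2)$. Lemma \ref{lem:birk} now gives 3).\eop

\subsection{Proof of Lemma \ref{lem:lip}}

We may assume $d(\sigma,\sigma')<\infty$. For a set $A$ and $s\in\mathbb R$, (\ref{eq:R2}), (\ref{eq:R1}) and Hoeffding's inequality give
\[
\log\frac{Z(e^{s1_A}\sigma')}{Z(\sigma')}\ge s\mu_\sigma(A)-B(\sigma,\sigma'),\qquad
\log\frac{\bar Z(e^{s1_A}\sigma')}{\bar Z(\sigma')}\le s\bar\mu_{\sigma'}(A)+\frac{s^2}8 .
\]
The left sides differ by at most $2\epsilon$. Choose $s=4(\mu_\sigma(A)-\bar\mu_{\sigma'}(A))$ and use (\ref{eq:B}).\eop

\subsection{Proof of Lemma \ref{lem:step}}

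The function $\Psi$ is jointly continuous, because $Z$ is Lipschitz in $L^1$ and $\int M_y(x,\mathsf X)\,dy=1$. Let $g$ minimize $\Psi(\sigma,\cdot)$ on the compact set $G$. Define $\sigma_y$ and $q_\sigma$ with this $g$, and put $\pi=\int q_\sigma(y)\mu_{\sigma_y}\,dy$. By (\ref{eq:R1}), (\ref{eq:R2}) and Jensen's inequality,
\[
\exp\big(\theta\,\pi(\ell_a-\ell_g)\big)\le\frac{\Psi(\sigma,a)}{\Psi(\sigma,g)}\le\pi\big(e^{\theta(\ell_a-\ell_g)}\big).
\]
At $a=g+s(\pi(f)-g)\in G$, with $s\downarrow0$, the right side is $1-2\theta s\|\pi(f)-g\|^2+O(s^2)$. Minimality forces $g=\pi(f)$. Then $\pi(\ell_a-\ell_g)=\|a-g\|^2$, which gives 1) and uniqueness. Continuity of $\hat g$ follows from uniqueness and compactness.

The function $\log u^-$ is bounded, measurable and scale invariant, and $\sigma(u^-_\sigma)=\int Z(\sigma_y)\,dy=Z^-(\sigma)$. By (\ref{eq:R1}) for $Z$, we have $Z^-(\sigma')\le\Psi(\sigma',g)\le\sigma'(u_\sigma^-)$. This is (\ref{eq:R1}) for $Z^-$.

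Now let $\sigma'=e^h\sigma$ with $h$ bounded, and $g'=\hat g(\sigma')$. Consider the probability law
\[
S(dx,dx',dy)=\frac{e^{\theta\ell_g(x')}u_{\sigma_y}(x')}{Z^-(\sigma)}\,\sigma(dx)M_y(x,dx')\,dy .
\]
Under $S$, the variable $x$ has law $\mu^-_\sigma$, the variable $y$ has density $q_\sigma$, and $x'$ given $y$ has law $\mu_{\sigma_y}$. Set $h_y(x')=\log E_S[e^{h(x)}|x',y]$. The weight in $S$ depends only on $(x',y)$, so $\sigma'M_y=e^{h_y}(\sigma M_y)$ for almost every $y$. Hence $\sigma'_y=e^{k_y}\sigma_y$, with $k_y=h_y+\theta(\ell_{g'}-\ell_g)$. Jensen's inequality and 1) give
\begin{equation}\label{eq:k}
E_S\,k_y(x')\ge\mu^-_\sigma(h)+\theta\|g-g'\|^2 .
\end{equation}
By the definitions of $q$ and $B$,
\[
\log\frac{q_\sigma(y)}{q_{\sigma'}(y)}+B(\sigma_y,\sigma'_y)+\mu_{\sigma_y}(k_y)=B^-(\sigma,\sigma')+\mu^-_\sigma(h).
\]
Integrate against $q_\sigma$ and use (\ref{eq:k}) to obtain (\ref{eq:diss}). Its left side is nonnegative, so $B^-\ge0$. This is (\ref{eq:R2}) for $Z^-$, and it completes 2).\eop

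\subsection{Proof of Theorem \ref{th:forget}}

Apply (\ref{eq:diss}) at $(\sigma_{t-1},\sigma'_{t-1})$, take $\tE_\sigma$, and sum over $t$. The terms in $B$ telescope, and the relative entropies add up by the chain rule. With (\ref{eq:B}), this proves (\ref{eq:energy}).

Put $a_0=d_0$ and $a_s=2\delta\theta_s\|g_s-g'_s\|$ for $s\ge1$. Let $\Gamma_{s,t}$ be the linear map (\ref{eq:rec}) from time $s$ to time $t$, with the observations and the unprimed estimates held fixed. Since $\osc(\ell_g-\ell_{g'})\le2\delta\|g-g'\|$, we have $d(\sigma'_{s-1}\Gamma_{s-1,s},\sigma'_s)\le a_s$. Use the triangle inequality along
\[
\sigma_t=\sigma_0\Gamma_{0,t},\quad\sigma'_0\Gamma_{0,t},\quad\sigma'_1\Gamma_{1,t},\quad\ldots,\quad\sigma'_t .
\]
Lemmas \ref{lem:birk} and \ref{lem:block} give $d_t\le\sum_{s=0}^t\tau^{\lfloor(t-s)/N\rfloor}a_s$, with $0^0=1$. The convolution kernel has sum $N/(1-\tau)$. Young's inequality and (\ref{eq:energy}) therefore yield
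\begin{equation}\label{eq:l2}
\sum_{t=0}^T\tE_\sigma d_t^2\le\frac{N^2}{(1-\tau)^2}\Big(d_0^2+4\delta^2\theta\,\frac{d_0^2}{8}\Big)=Kd_0^2 .
\end{equation}

Given $y_{1:t}$, the later observations follow the least favorable model of $Z_t,\ldots,Z_T$ started from $\sigma_t$. So (\ref{eq:l2}) also applies from time $t$. With $S_t=\sum_{s=t}^T\tE_\sigma d_s^2$, it reads $S_t\le K(S_t-S_{t+1})$. Thus $S_{t+1}\le\rho^2S_t$, and $\tE_\sigma d_t^2\le S_t\le\rho^{2t}Kd_0^2$.

For the last assertion, start at time $N$, where $d_N\le2L$.\eop

\subsection{Proof of Proposition \ref{pr:erg}}

If $d_0<\infty$, first change the initial condition of the filter and then the law of the observations. By (\ref{eq:decay}),
\begin{equation}\label{eq:cmp}
|\tE_\sigma\psi(\sigma_j)-\tE_{\sigma'}\psi(\sigma'_j)|\le\sqrt K\rho^jd_0\Lip\psi+|\tP^Y_\sigma-\tP^Y_{\sigma'}|\,\osc\psi .
\end{equation}
By (\ref{eq:energy}) and (\ref{eq:std2}), the total variation distance here is at most $d_0/4$. When $d_0\le2L$, it is also at most $1-\frac12e^{-L^2/2}$.

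Now let $\sigma,\sigma'\in\cP$ be arbitrary. By Lemma \ref{lem:block}, $Z_N(\sigma_N)/Z_N(\sigma'_N)$ lies in $[e^{-L},e^L]$. The two least favorable densities of $y_{1:N}$ therefore have ratio at least $e^{-2L}$. We can couple these observations so that they agree with probability at least $e^{-2L}$, and on that event $d_N\le2L$.

Let $\Pi$ be the transition operator of the information state over any $N+j$ consecutive steps. Put $\omega=\frac12e^{-2L-L^2/2}$ and $\epsilon=\sqrt K\rho^j$. Applying (\ref{eq:cmp}) after the coupling gives the first inequality below, and applying it directly gives the second:
\[
\osc\Pi\psi\le(1-\omega)\osc\psi+2L\epsilon\Lip\psi,\qquad
\Lip\Pi\psi\le\tfrac14\osc\psi+\epsilon\Lip\psi .
\]
Choose $j$ so that $(L+\omega)\epsilon\le\omega(1-\omega/2)$. Then every such $\Pi$ contracts the seminorm $\osc\psi+2\omega\Lip\psi$ by the factor $1-\omega/2$. Apply this to as many complete blocks as fit, counting back from $t$. The remaining initial steps do not increase the oscillation.\eop

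\subsection{Proof of Theorem \ref{th:limit}}

Write $\cR=\cR_\theta$ and $Z^k=\cR^kZ^0$. The constant $C$ does not depend on $k$ or $\sigma$, and may change from line to line.

\emph{Terminal conditions are forgotten.} For $s\in[0,1]$, let $W_s=(1-s)Z^0+s\bar Z$. This function is regular, with $u=1-s+s\bar u$. Indeed, (\ref{eq:R1}) is preserved by sums, and (\ref{eq:R2}) follows from Jensen's inequality.

The function $\log(\bar Z/Z^0)$ is bounded. By monotonicity and homogeneity it is $1$-Lipschitz for $d$. Hence $\psi_s=(\bar Z-Z^0)/W_s$ is bounded and Lipschitz, uniformly in $s$, and $s\mapsto\log\cR^kW_s(\sigma)$ is Lipschitz.

Let $\tE^s$ refer to the backward sequence of length $k$ that ends in $W_s$. Using its filter in (\ref{eq:verif}) for $W_{s'}$ gives
\[
\cR^kW_{s'}(\sigma)\le\cR^kW_s(\sigma)\big[1+(s'-s)\tE^s_\sigma\psi_s(\sigma_k)\big],
\]
with equality at $s'=s$. So $\partial_s\log\cR^kW_s(\sigma)=\tE_\sigma^s\psi_s(\sigma_k)$ for almost every $s$. Integrating in $s$ and using Proposition \ref{pr:erg}, we get $\osc\log(\cR^k\bar Z/Z^k)\le C\lambda^k$.

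Since $\cR$ is monotone and homogeneous, the infimum of this logarithm is nondecreasing in $k$ and its supremum is nonincreasing. Thus, for some $b>0$,
\begin{equation}\label{eq:term}
|\log(\cR^k\bar Z/Z^k)-\log b|\le C\lambda^k .
\end{equation}

\emph{The limit.} Taking $\bar Z=Z^1$ in (\ref{eq:term}) gives a number $\Lambda$ with $|\log(Z^{k+1}/Z^k)-\Lambda|\le C\lambda^k$. Hence $\log Z^k-k\Lambda$ converges uniformly, with error $C\lambda^k$, to a function $\log Z$, and $\cR Z=e^\Lambda Z$.

We check that $Z$ is regular. By Lemma \ref{lem:step}, the function $u^k_\sigma(x)$ of $Z^k$ is the exponential cost from $x$ of the filter that is optimal for $\sigma$. By Lemma \ref{lem:block},
\[
e^{-L}Z^k(\sigma)\le u^k_\sigma\le e^LZ^k(\sigma),\qquad\sigma\in\cP .
\]
So $u=\limsup_ke^{-k\Lambda}u^k$ is measurable and has a bounded logarithm. By Lemma \ref{lem:lip}, $\sum_k|\mu^{k+1}_\sigma-\mu^k_\sigma|<\infty$. The upper limit is therefore a limit $\sigma$-almost everywhere. Dominated convergence gives $Z(\sigma)=\sigma(u_\sigma)$ and (\ref{eq:R2}), and the reverse Fatou lemma gives (\ref{eq:R1}). We also obtain
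\begin{equation}\label{eq:Zosc}
Z(\sigma')\le e^LZ(\sigma),\qquad\sigma,\sigma'\in\cP .
\end{equation}

The first bound in 2) now follows from (\ref{eq:term}). Applied to any regular eigenfunction, it gives the uniqueness in 1).

Let $\Psi^k$ and $\Psi$ be the objectives in (\ref{eq:bell}) for $\cR^k\bar Z$ and $Z$. By Lemma \ref{lem:step},
\[
2\theta\|\hat g^k(\sigma)-\hat g(\sigma)\|^2\le\log\frac{\Psi(\sigma,\hat g^k(\sigma))}{\Psi(\sigma,\hat g(\sigma))}+\log\frac{\Psi^k(\sigma,\hat g(\sigma))}{\Psi^k(\sigma,\hat g^k(\sigma))}\le2C\lambda^k .
\]

\emph{The invariant law.} The space $\cP$ is complete and separable in total variation. For each $y$, both $\sigma_y$ and $q_\sigma(y)$ are continuous in $\sigma$, by A1 and Lemma \ref{lem:step}. Scheff\'e's lemma then shows that the normalized chain is Feller.

If $\psi$ is $1$-Lipschitz in total variation, then $\osc\psi\le1$, and $\Lip\psi\le1/4$ by Lemma \ref{lem:lip} for $Z^0$. Proposition \ref{pr:erg} and the Markov property show that the laws of the normalized $\sigma_t$ form a Cauchy sequence in the Wasserstein distance. Their limit $m$ does not depend on $\sigma_0$. It is invariant by the Feller property, and hence it is the only invariant law. Integrating the bound of Proposition \ref{pr:erg} against $m$ proves 3).\eop

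\subsection{Proof of Proposition \ref{pr:gamma}}

We begin with two bounds that are also used in the next proof. Let $g$ be the steady state filter for $\theta$, started from $\sigma\in\cP$. By (\ref{eq:meaning}), (\ref{eq:Zosc}) and equality in (\ref{eq:verif}),
\[
E_\sigma e^{\theta\sum_{t\le T}e_t}=\int\sigma_T(\mathsf X)\,dy_{1:T}\le\frac{e^L}{Z(\sigma)}\int Z(\sigma_T)\,dy_{1:T}=e^{L+T\Lambda}.
\]
By Lemma \ref{lem:block}, the same expectation under any law of $x_0$ is at most $e^{2L+T\Lambda}$. For $Q\in\cB_c$, the chain rule bounds by $cT$ the relative entropy on $[0,T]$ between $Q$ and the nominal model with the same law of $x_0$. So (\ref{eq:std1}) gives, for all $c\ge0$ and $\theta>0$,
\begin{equation}\label{eq:up}
\theta J_T(Q,g)\le T(c+\Lambda(\theta))+2L,\qquad Q\in\cB_c .
\end{equation}
By (\ref{eq:mean}), $g^*_t$ is the conditional mean of $f(x_t)$ given $(\sigma_0,y_{1:t-1})$. Every estimator $g'$ therefore satisfies
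\begin{equation}\label{eq:low}
J_T(Q_\theta,g')=T\bar e(\theta)+\sum_{t\le T}E\|g'_t-g^*_t\|^2 .
\end{equation}

Apply (\ref{eq:up}) with parameter $\theta'$ to $Q_\theta\in\cB_{\gamma(\theta)}$, use (\ref{eq:low}), and let $T\to\infty$. This gives $\theta'\bar e(\theta)\le\gamma(\theta)+\Lambda(\theta')$, with equality at $\theta'=\theta$. Hence
\begin{equation}\label{eq:leg}
\gamma(\theta)=\max_{\theta'>0}\,[\theta'\bar e(\theta)-\Lambda(\theta')].
\end{equation}
Thus $\Lambda$ has a supporting line of slope $\bar e(\theta)$ at every $\theta$. It follows that $\Lambda$ is convex and that $\bar e$ and $\gamma$ are nondecreasing.

It remains to exclude a corner. By (\ref{eq:mean}),
\[
\tE_\sigma e_t=\tE_\sigma\,\mu_{\sigma_t}(\|f\|^2)-\tE_\sigma\|\hat g(\sigma_{t-1})\|^2 .
\]
Both functions of the information state are bounded and Lipschitz for $d$, by Lemma \ref{lem:lip}, (\ref{eq:B}) and (\ref{eq:diss}). Theorem \ref{th:limit} then gives $|\sum_{t\le k}\tE_\sigma e_t-k\bar e(\theta)|\le C$, uniformly in $k$ and $\sigma$.

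Let $\theta+s>0$. Use the estimates of the steady state filter for $\theta$ in (\ref{eq:verif}) with parameter $\theta+s$, and apply (\ref{eq:R1}) at the state $\sigma_k$ of that filter. For $\sigma\in\cP$,
\[
\cR^k_{\theta+s}Z(\sigma)\le E_\sigma\Big[e^{(\theta+s)\sum_{t\le k}e_t}u_{\sigma_k}(x_k)\Big]=e^{k\Lambda(\theta)}Z(\sigma)\,\tE_\sigma e^{s\sum_{t\le k}e_t}.
\]
Bound the last expectation by Hoeffding's inequality, iterate, and use Theorem \ref{th:limit} for $\theta+s$. The result is
\[
\Lambda(\theta+s)\le\Lambda(\theta)+s\bar e(\theta)+C|s|/k+ks^2\delta^4/8 .
\]
With $k=\lceil|s|^{-1/2}\rceil$, the remainder is $O(|s|^{3/2})$. So the convex function $\Lambda$ is differentiable everywhere, and hence continuously differentiable. Then $\gamma=\theta\Lambda'-\Lambda$ is continuous. Finally, $\Lambda\ge0$ gives $0\le\gamma(\theta)\le\theta\delta^2$.\eop

\subsection{Proof of Theorem \ref{th:saddle}}

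Let $0<c<c_\infty$ and $\gamma(\theta)=c$. Then $Q_\theta\in\cB_c$ and $c+\Lambda(\theta)=\theta\bar e(\theta)$. Thus (\ref{eq:up}) and (\ref{eq:low}) give $v(c)=\bar e(\theta)$, the inequalities (\ref{eq:saddle}), and the bounds on $v_T(c)$. An $\epsilon$-minimax $g'$ has $J_T(Q_\theta,g')\le Tv(c)+2L/\theta+\epsilon$, so (\ref{eq:low}) gives (\ref{eq:turnpike}).

Choose $\theta'$ with $c<\gamma(\theta')<c_\infty$. By (\ref{eq:leg}), $\bar e(\theta')>\bar e(\theta)$. Hence $v(\gamma(\theta'))>v(c)$, and $c$ is active.

Now let $c\ge c_\infty$. Every $Q_\theta$ lies in $\cB_c$, so $v(c)\ge\bar e(\theta)\ge\Lambda(\theta)/\theta$ for all $\theta$. By (\ref{eq:up}), $v(c')\le c'/\theta+v(c)$ for every $c'$. Letting $\theta\to\infty$ shows that $c$ is not active.

Suppose in addition that $N=1$. Let $\pi$ be the nominal law of $x_1$ from some fixed initial state. Let $a^\circ\in G$ minimize the $\pi$-essential supremum of $\ell_a$, and call the minimum $r_0$. Under every $Q\in\cB_c$, the law of $x_t$, $t\ge1$, is absolutely continuous with respect to $\pi$. So the constant estimator $a^\circ$ has error at most $r_0$.

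On the other hand, A2 gives $\cR_\theta Z^0\ge\kappa^{-1}\min_a\pi(e^{\theta\ell_a})\,Z^0$. Hence
\[
v(c)\ge\frac{\Lambda(\theta)}\theta\ge\min_{a\in G}\frac1\theta\log\pi(e^{\theta\ell_a})-\frac{\log\kappa}\theta .
\]
The functions being minimized are continuous on the compact set $G$, and they increase with $\theta$ to the essential supremum of $\ell_a$. Their minima therefore tend to $r_0$, and $v(c)=r_0$.\eop

\subsection{Proof of Theorem \ref{th:window}}

Divide time into blocks of length $k$, which can be done with $k$ different phases. For a given phase, use on each block the copy of the filter that was started from $\sigma^\circ$ at the beginning of the preceding block. Apart from finitely many initial times, $g^{[k]}$ is the average of these $k$ estimators. By convexity of the loss, it suffices to prove the bound for each of them.

Let $H_j^\xi(x)$ be the nominal expectation of $\exp(\theta\sum e_t)$ over $j$ consecutive blocks. Here $x$ is the state at the start, and $\xi\in\cP$ is the normalized information state of the copy in use at that time. Put
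\[
A_j=\sup_{\xi\in\cP}\xi(H_j^\xi)/Z(\xi),
\]
so that $A_0<\infty$. Over the first block, let $\sigma_k$ be the state reached from $\xi$, and let $\xi'$ be the normalized state reached from $\sigma^\circ$. By (\ref{eq:meaning}),
\[
\xi(H^\xi_{j+1})=\int\sigma_k(H_j^{\xi'})\,dy_{1:k}.
\]
With $d_k=d(\sigma_k,\xi')\le2L$, there is $a>0$ such that $a\xi'\le\sigma_k\le ae^{d_k}\xi'$. Therefore
\[
\sigma_k(H_j^{\xi'})\le ae^{d_k}A_jZ(\xi')\le e^{d_k}A_jZ(\sigma_k).
\]
The density of $y_{1:k}$ under $\tP_\xi$ is $e^{-k\Lambda}Z(\sigma_k)/Z(\xi)$. Using $e^{d_k}\le1+e^{2L}d_k$ and Theorem \ref{th:forget}, we obtain
\[
A_{j+1}\le A_je^{k\Lambda}\sup_\xi\tE_\xi e^{d_k}\le A_j\exp\big(k\Lambda+2Le^{2L}\sqrt K\rho^{k-N}\big).
\]

Lemma \ref{lem:block} gives $H^\xi_j(x)\le e^LA_jZ(\xi)$ for all $x$ and $\xi$. The initial steps and a final incomplete block contribute a factor bounded independently of $T$. So the logarithm of the nominal exponential cost on $[1,T]$ is at most
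\[
T\Big(\Lambda+\frac{2Le^{2L}\sqrt K}{k}\rho^{k-N}\Big)+O(1),
\]
uniformly in the law of $x_0$. Apply (\ref{eq:std1}) as in (\ref{eq:up}), and use $c+\Lambda=\theta v(c)$.\eop

\end{document}
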